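\documentclass[aps,pra,twocolumn,amsmath,amssymb,amsfonts]{revtex4}

\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Exponential Speed-up via Quantum Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The algorithm of Wocjan and Abeyesinghe samples from the last of a sequence of slowly-varying reversible Markov chains. Its speed-up is usually described as quadratic. We show that it can be exponential. For certain black-box Metropolis chains of bounded degree on $n$-bit states, each with a single slow mode, the algorithm makes $O(n\log^2 n)$ queries and every classical algorithm needs $2^{\Omega(n)}$. We also settle the case without a slow mode. For $r$ chains with spectral gaps $\delta$ and adjacent fidelities $p$, the classical query complexity is $\Theta(rn/(p\delta))$ over a wide range of parameters, while the quantum bound does not involve $n$. The speed-up can then still be exponential in queries and in parallel time, but it is at most quadratic in total work, and even the amplitudes of the quantum sample can be approximated classically.
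\end{abstract}


\maketitle

\section{Introduction}
Many approximation algorithms in counting and statistical physics rest on the ability to sample from a distribution $\pi$ on a large set $\Omega$. The usual tool is a reversible Markov chain with stationary distribution $\pi$. If its spectral gap is $\delta$ and its smallest stationary probability is $\pi_{\min}$, it mixes within $O(\delta^{-1}\log(1/\pi_{\min}))$ steps \cite{LP}. Annealing tries to do better by approaching $\pi$ through intermediate chains $P_0,\ldots,P_r$ with stationary distributions $\pi_0,\ldots,\pi_r=\pi$.

Aharonov and Ta-Shma \cite{AT} proposed to follow such a sequence coherently, through the quantum samples $|\pi_i\>=\sum_x\sqrt{\pi_i(x)}|x\>$. Wocjan and Abeyesinghe \cite{WA} did this with Szegedy's quantum walks \cite{Szegedy} and amplitude amplification. If all gaps are at least $\delta$ and $\<\pi_i|\pi_{i+1}\>^2\ge p$, their algorithm takes $\tilde O(r/(p\sqrt\delta))$ steps. Better fixed-point search reduces this to $\tilde O(r/\sqrt{p\delta})$ \cite{YLC,Zhao}. The method underlies quantum algorithms for partition functions and volumes \cite{HW,CH,CAG}.

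Comparing $\sqrt\delta$ with $\delta$ suggests a quadratic speed-up. However, the algorithm also has a weaker hypothesis than classical annealing, which asks that $\pi_i$ be a warm start for $P_{i+1}$. Constant fidelity only says that part of $\pi_i$ is a warm start, and the remainder may be lost at every stage. A footnote in \cite{WA} points out that the method based on the quantum Zeno effect \cite{Somma} slows down exponentially under this hypothesis. We ask whether every classical algorithm must slow down as well. The answer has three parts.

First, suppose that each chain may have one slow mode, that is, one further eigenvalue close to $1$. We construct sequences of bounded-degree Metropolis chains on $n$-bit states for which the unmodified algorithm of \cite{WA} makes $O(n\log^2n)$ queries, while every classical algorithm needs $2^{\Omega(n)}$ (Theorem~\ref{thm:exp}). Both algorithms query the same transition matrices, and the quantum algorithm starts in a product state.

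Second, suppose that there is no slow mode, so that the hypotheses of \cite{WA} hold as stated. We prove a classical lower bound of order
\[
\min\big\{p^{-r/12},\ rn/(p\delta)\big\}
\]
(Theorem~\ref{thm:lower}). With constant $p$ and $\delta$, this gives $\tilde O(\log n)$ quantum queries against $\Omega(n)$ classical ones. It also gives polylogarithmic quantum depth against $\Omega(n)$ classical rounds.

Third, we give classical algorithms that match the second term of this bound, and match the first up to the constant in the exponent and a factor $1/\delta$ (Theorem~\ref{thm:upper}). The slow mode in the first result is therefore necessary. Without it, the probabilities $\pi_r(x)$ can also be approximated classically in polynomial time (Theorem~\ref{thm:prob}).

The mechanism is a trap of high entropy. In each of the later stages, half of the probability mass falls into a region far larger than the set on which $\pi_i$ is concentrated. Locally the two regions look alike, so a classical algorithm does not notice the loss. The equilibrium state of the trap has negligible fidelity with $\pi_i$, so amplitude amplification recovers the lost half.

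The closest earlier separations are those of Hastings \cite{Hastings} and of Gily\'en, Hastings and Vazirani \cite{GHV} for adiabatic computation without a sign problem. They also lead classical walks astray with large decoys, but their Hamiltonians do not supply Markov chains for the ground-state distributions. Reducing a classical algorithm to the exploration of a randomly labelled tree is the technique of Childs et al.\ \cite{Childs}. Testing for the uniform superposition over a component by moving inside it goes back to Watrous \cite{Watrous} and Lutomirski \cite{Lutomirski}. Recent work obtains a separation for continuous Gibbs sampling \cite{Olivucci} and studies advantages beyond quadratic for fully quantum walks \cite{IM}. To our knowledge, no exponential separation was known for sampling from slowly-varying reversible chains.

On the classical side, Bravyi and Terhal \cite{BT} simulate continuous paths of frustration-free stoquastic Hamiltonians, along which the fidelity of a step can be made close to $1$. Our simulation allows jumps of any inverse-polynomial fidelity.

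All our separations are in the query model. The chains use different graphs at different stages, and the energies of the intermediate stages are visible only through the transition probabilities. We make no claim about cooling one explicit Hamiltonian with a fixed set of moves.

Section~II fixes the model and extends the analysis of \cite{WA} to one slow mode. Section~III contains three primitives: a trap, a drain that restores the spectral gap, and a classical convergence test. Section~IV proves the separations, and Section~V gives the classical algorithms.

\section{Slowly-varying Markov chains and their quantum analogs}
Let $\Omega=\{0,\ldots,N-1\}$ with $N\le2^n$. For a set $A$, let $|A\>$ be the uniform superposition over $A$. If $P$ is ergodic and reversible, the matrix
\[
D(x,y)=\sqrt{P(x,y)P(y,x)}=\sqrt{\frac{\pi(x)}{\pi(y)}}\,P(x,y)
\]
is symmetric and has the same eigenvalues $1=\lambda_0>|\lambda_1|\ge|\lambda_2|\ge\cdots$ as $P$. Its top eigenvector is $|\pi\>$. If the spectral gap $1-|\lambda_1|$ is at least $\delta$, then $\|D^t-|\pi\>\<\pi|\|\le e^{-\delta t}$, and so
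\begin{equation}\label{eq:mix}
|P^t(x,y)-\pi(y)|\le\sqrt{\pi(y)/\pi(x)}\;e^{-\delta t}.
\end{equation}

\begin{definition}
An $(r,p,\delta)$-sequence consists of ergodic reversible chains $P_0,\ldots,P_r$ on $\Omega$ with spectral gaps at least $\delta$ and $\<\pi_i|\pi_{i+1}\>^2\ge p$ for $0\le i<r$.
\end{definition}

We assume throughout that $p\le1/2$. A \emph{row query} $(i,x)$ returns the positions and values of the nonzero entries of $P_i(x,\cdot)$. A \emph{ratio query} is weaker. It returns a sample $y$ from this row together with
\[
P_i(x,y)/P_i(y,x)=\pi_i(y)/\pi_i(x).
\]
Our lower bounds allow row queries. Our classical algorithms need only ratio queries and work for any degree.

A \emph{quantum update} is a unitary that maps $|x\>|0\>$ to $|x\>\sum_y\sqrt{P_i(x,y)}|y\>$. In our constructions a row has at most eight nonzero entries, taken from a known set of constant size. An update can then be made by querying the row, preparing a superposition over its entries, copying the chosen state, erasing its index by comparison, and uncomputing the row. This takes two row queries and $O(n)$ gates in depth $O(\log n)$.

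\begin{theorem}[{\cite[Theorem 2 and its proof]{WA}}]\label{thm:WA}
Given an $(r,p,\delta)$-sequence and one copy of $|\pi_0\>$, one can prepare $|\pi_r\>$ up to a phase and error $\epsilon$ with
\[
O\Big(\frac{r}{p\sqrt\delta}\log^2\frac{r}{p\epsilon}\Big)
\]
controlled quantum updates and their inverses.
\end{theorem}

This algorithm moves from $|\pi_i\>$ to $|\pi_{i+1}\>$ by a fixed sequence of the phase gates $R_i,R_{i+1}$ and their inverses. Here $R_i$ multiplies $|\pi_i\>$ by $e^{\mathrm{i}\pi/3}$ and fixes its orthogonal complement. There are $G=O(p^{-1}r\log(2r/\epsilon))$ phase gates in all, each approximated by phase estimation on the quantum walk of $P_i$. A slow mode does no harm if the algorithm never populates it.

\begin{lemma}\label{lem:slow}
Suppose that each $P_i$ only satisfies $|\lambda_2|\le1-\delta$, and let $|\nu_i\>$ be a unit eigenvector of $D_i$ for $\lambda_1$. Assume that
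\[
p\le\<\pi_i|\pi_{i+1}\>^2\le3/4,\qquad|\<\nu_i|\pi_{i\pm1}\>|\le\kappa .
\]
Then the algorithm of Theorem~\ref{thm:WA}, run with parameters $p$ and $\delta$, has error at most $\epsilon+4\kappa G$.
\end{lemma}
\noindent{\bf Proof:} If $D_i|f\>=\lambda|f\>$, then $|f\>|0\>$ lies in an invariant subspace on which the quantum walk has eigenphases $\pm2\arccos|\lambda|$ \cite{Szegedy}. Hence the approximation of $R_i$ has its usual accuracy on all vectors orthogonal to $|\nu_i\>$.

The errors of the stages add, so we may follow each stage from the exact state $|\pi_i\>$. With ideal phase gates, the state stays in the plane spanned by $|\pi_i\>$ and $|\pi_{i+1}\>$. A unit vector $a|\pi_i\>+b|\pi_{i+1}\>$ has $|a|,|b|\le2$, because the fidelity is at most $3/4$. Its overlaps with $|\nu_i\>$ and $|\nu_{i+1}\>$ are thus at most $2\kappa$. Replacing the ideal gates one at a time costs an additional error of at most $4\kappa$ per gate.

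\section{Primitives}
All our examples are Metropolis chains on multigraphs of degree at most $7$ with positive vertex weights $w$. Each edge leaving $x$ is proposed with probability $1/14$, and a proposed move to $y$ is accepted with probability $\min\{1,w(y)/w(x)\}$. Otherwise the chain stays at $x$. Such a chain is reversible with respect to $\pi\propto w$ and has nonnegative eigenvalues.

\subsection{Chains with a trap}
Let $M=2^{\lfloor n/8\rfloor}$ and $r=2k$, and let $q\ge2$ be a power of two with $q^r\le M$. The \emph{core} $S$ is the set of triples $(m,\alpha,\beta)$ with $1\le m\le M$ and $\alpha,\beta\in\{0,\ldots,q-1\}^k$. Each stage \emph{demands} that certain digits vanish. For $0\le j\le k$, put
\begin{align*}
S_j&=\{(m,\alpha,\beta):\alpha_{j+1}=\cdots=\alpha_k=0\},\\
S_{k+j}&=\{(m,\alpha,\beta):\beta_1=\cdots=\beta_j=0\}.
\end{align*}
The sets grow by a factor $q$ per stage up to $S_k=S$, and then shrink by a factor $q$ per stage. Their sizes lie between $M$ and $M^2$.

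Embed $S$ in a set $V_0$ of size $4M^3$. The \emph{blocks} of stage $i$ are $S_i$ and the \emph{trap} $B_0=V_0\setminus S_i$. Let $a_i$ and $b_i$ be independent uniformly random permutations that preserve each block. The graph of stage $i$ has the edges $\{x,a_i(x)\}$ and $\{x,b_i(x)\}$ for all $x$. It also has one edge from $z=(1,0,0)$, which lies in every $S_i$, to a fixed $z'\notin S$. The weight is $1$ on $S_i$ and $\eta=4^{-n}$ on the trap. Let $P_i$ be the Metropolis chain.

The vertices receive labels that are common to all stages. The vertices of $S_0$ get the first $|S_0|$ labels in random order and are called \emph{marked}. The other vertices get the remaining labels in random order. Thus $|S_0\>$ is prepared by Hadamard gates.

Friedman's theorem \cite[Theorem 1.1]{Friedman} implies that the $4$-regular graph formed by two random permutations of at least $M$ points has second eigenvalue at most $7/2$, except with probability $O(1/M)$. In that case every $f$ with mean zero on the block satisfies
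\begin{equation}\label{eq:exp}
\sum_x\sum_{\sigma\in\{a_i,b_i\}}\big(f(x)-f(\sigma x)\big)^2\ge\frac12\sum_xf(x)^2,
\end{equation}
where $x$ ranges over the block. We call an instance \emph{good} if this holds for all stages and blocks. Instances are good with probability $1-2^{-\Omega(n)}$.

The total weight outside $S_i$ is at most $1$. Therefore $\pi_i(S_i)\ge1-1/M$ and
\begin{equation}\label{eq:fid}
\begin{split}
\big\||\pi_i\>-|S_i\>\big\|&=O(M^{-1/2}),\\
\<\pi_i|\pi_{i+1}\>^2&\ge(1-1/M)^2/q .
\end{split}
\end{equation}

\begin{lemma}\label{lem:spec}
In a good instance, every $P_i$ has $|\lambda_2|\le27/28$, and $|\<\nu_i|\pi_j\>|=O(M^{-1/2})$ for all $i,j$.
\end{lemma}
\noindent{\bf Proof:} We have
\[
\begin{split}
14\<f|(I-D_i)|f\>={}&\sum_{\{x,y\}}\big(f(x)-f(y)\big)^2\\
&+\big(f(z')-\sqrt\eta f(z)\big)^2,
\end{split}
\]
where the sum runs over the permutation edges. Let $Q$ project onto the orthogonal complement of $|S_i\>$ and $|B_0\>$. By (\ref{eq:exp}), $I-D_i\succeq Q/28$, which bounds $\lambda_2$.

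On the two-dimensional kernel of $Q$ the form is $O(\|f\|^2/M)$. Hence $1-\lambda_1=O(1/M)$, and $\|Q|\nu_i\>\|^2\le28(1-\lambda_1)=O(1/M)$. Since $\<\pi_i|\nu_i\>=0$, we also have $|\<S_i|\nu_i\>|=O(M^{-1/2})$. So $|\nu_i\>$ is within $O(M^{-1/2})$ of a multiple of $|B_0\>$. Finally, $\<B_0|S_j\>\le\sqrt{|S|/|B_0|}\le M^{-1/2}$, and (\ref{eq:fid}) gives the claim.

\medskip
A state is \emph{touched} if it occurs in a query or an answer. We count the output of an algorithm as one further query. In all lower bounds the algorithm is also told $\pi_0(x)$ and $\pi_r(x)$ for every touched $x$, so it recognizes the elements of $S_r$. It can sample from $\pi_0$ by itself, up to error $1/M$.

\begin{lemma}\label{lem:forest}
On a random instance, a classical algorithm with $T\ge1$ row queries touches $S_r$ with probability $O(Tq^{-k}+T^2/M)$.
\end{lemma}
\noindent{\bf Proof:} We may assume that the algorithm is deterministic and that it is told which permutation or inverse leads to each neighbor. We reveal the labels and the values of the permutations only when they are needed.

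\emph{The forest.} A queried label that has not appeared before becomes a \emph{root}. Each newly revealed value $a_i^{\pm1}(x)$ or $b_i^{\pm1}(x)$ becomes a \emph{child} of $x$ \emph{of stage $i$}. Marked roots have stage $0$. There are at most $T'=7(T+1)$ nodes.

All blocks have at least $M$ elements. Given the past, a new child is therefore within variation distance $O(T/M)$ of uniform on the block of its parent. A new root is equally close to uniform on $S_0$ or on its complement. For each new node, each of the following exceptions has probability $O(T/M)$:
\begin{itemize}
\item it equals an earlier node, $z$ or $z'$;
\item it is an unmarked root and lies in $S$;
\item it has stage $i$, its parent lies outside $S_i$, and it lies in $S$.
\end{itemize}
Up to probability $O(T^2/M)$, the interaction thus coincides with the following game. Marked roots are \emph{live}. A child of stage $i$ is live if its parent is live and lies in $S_i$. A live node of stage $i$ has a fresh uniform position in $S_i$. All other nodes are \emph{dead} and lie outside $S$. The algorithm learns whether each node lies in $S_0$ and whether it lies in $S_r$. It can generate the rest of each answer by itself, since the labels are fresh and random and every edge has transition probability $1/14$.

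\emph{The coins.} In a tree with a marked root, give every node an independent uniform value for each digit $\alpha_j$ or $\beta_j$ that its stage does not demand. We call these values \emph{coins}. A coin \emph{succeeds} if it is zero, which has probability $1/q$. The coins of a live node determine its position, apart from the irrelevant coordinate $m$. A child of a live node is live exactly when all the parent's coins for digits demanded by the child's stage succeed.

A node is \emph{early} if all stages on its path from the root, including its own, are at most $k$. The $\alpha$-coins of early nodes are \emph{free}, and all other coins are \emph{secret}. The free coins determine which early nodes are live and which are marked. A live node is a \emph{hit} if it lies in $S_r$, or if it lies in $S_0$ and is not early.

For a given node, each of these two kinds of hit requires the success of $k$ secret coins that are specified by its path. To see this for the first kind, take for each $j$ the last node on the path that has a coin for $\beta_j$. It exists because the root has such a coin. This coin must succeed, since it either belongs to the final node or is demanded by the next one. For the second kind, do the same with $\alpha_j$. The path contains a node of stage greater than $k$, which has all $k$ $\alpha$-coins. The chosen coins belong to this node or to later ones, so they are secret.

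Now modify the game by answering as if there were no hits. The answers then depend only on the free coins. So each node is a hit with probability at most $2q^{-k}$. The two games agree until the first hit, and the lemma follows.

\subsection{Restoring the spectral gap}
We now attach to the trap an exit that takes a long time to find. Let $2^{-n/100}\le\theta\le1$ and $H=\lceil\theta^{-1}\ln M\rceil$, and let $L$ be an integer with $n\le L\le M$. Delete the edge $\{z,z'\}$.

Add layers $V_1,\ldots,V_H$. Their sizes $N_h=|V_h|$ are multiples of $4$ with
\[
(1+\theta)N_h\le N_{h+1}\le(1+2\theta)N_h\qquad(0\le h<H).
\]
The blocks of stage $i$ are now $S_i$, $B_0=V_0\setminus S_i$, and $B_h=V_h$ for $h\ge1$. The permutations $a_i,b_i$ act on all of them. Fix an involution $\iota_i$ that, for every $h<H$, exchanges $N_h/4$ vertices of $B_h$ with as many vertices of $B_{h+1}$, and fixes all other vertices. Add the edges $\{x,g_i(x)\}$, where
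\[
g_i=\sigma_i\,\iota_i\,\sigma_i'
\]
and $\sigma_i,\sigma_i'$ are further independent random permutations that preserve the blocks.

Finally, add a tree rooted at $z$, the \emph{drain}. It starts with a path of $L$ new vertices below $z$ and continues with a branching part in which each vertex has at most two children. Its leaves are the vertices of $V_H$, all at the same depth $d$, where $L<d\le L+n$. A drain vertex at depth $j$ has weight $4^{-j}$. The weight is $1$ on $S_i$ and $\eta=4^{-d}$ on all $B_h$.

The vertices of the branching part, including $V_H$, get fixed public labels. The marked vertices are labelled as before. All other vertices, including the path, get the remaining labels in random order.

There are $O(HM^5)\le2^n$ vertices for large $n$. The weight outside $S_i$ is at most $\sum_{j\ge1}2^{j-1}4^{-j}+2^n\eta\le1$, so (\ref{eq:fid}) still holds. All stationary probabilities are at least $2^{-O(L)}$. Instances are again good with probability $1-2^{-\Omega(n)}$.

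\begin{lemma}\label{lem:gap}
In a good instance with a drain, every $P_i$ has spectral gap $\Omega(\theta^2)$.
\end{lemma}
\noindent{\bf Proof:} Let $f$ have mean zero on $S_i$, and put
\[
\cE=\sum_{\{x,y\}}\min\{w(x),w(y)\}\big(f(x)-f(y)\big)^2,
\]
summed over all edges. By the variational formula for the gap, it suffices to show that $\sum_xw(x)f(x)^2=O(\cE/\theta^2)$. By (\ref{eq:exp}) the set $S_i$ contributes at most $2\cE$, and in particular $f(z)^2\le2\cE$. The weight outside $S_i$ is at most $1$. So it remains to bound $\sum_{x\notin S_i}w(x)\phi(x)^2$ for $\phi=f-f(z)$.

Let $X^2=\sum_uw(u)\phi(u)^2$, summed over the drain vertices $u\ne z$. Write $\phi(u)=(\phi(u)-\phi(u'))+\phi(u')$, where $u'$ is the parent of $u$. The children of a vertex together carry at most half its weight, and $\phi(z)=0$. The triangle inequality gives $X\le\sqrt{\cE}+X/\sqrt2$. Hence $X^2\le12\cE$.

Let $m_h$ be the mean of $\phi$ on $B_h$, and put $e=\phi-m_h$ on $B_h$. By (\ref{eq:exp}), $\eta\sum_xe(x)^2\le2\cE$. There are $N_h/4$ vertices $x\in B_h$ with $g_ix\in B_{h+1}$, and each satisfies
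\[
(m_h-m_{h+1})^2\le3\big[(\phi(x)-\phi(g_ix))^2+e(x)^2+e(g_ix)^2\big].
\]
Summing gives $\eta\sum_{h<H}N_h(m_h-m_{h+1})^2\le60\cE$. Also $\eta N_Hm_H^2\le X^2\le12\cE$.

Put $Y^2=\eta\sum_{h\le H}N_hm_h^2$ and $m_{H+1}=0$. Writing $m_h=(m_h-m_{h+1})+m_{h+1}$, we obtain
\[
Y\le\sqrt{72\cE}+(1+\theta)^{-1/2}\,Y .
\]
So $Y^2=O(\cE/\theta^2)$. The sum to be bounded is at most $X^2+Y^2+2\cE$.

\subsection{A classical convergence test}
Along a trajectory from $x$ to $y$, the answers to ratio queries multiply to $\pi(y)/\pi(x)$. The verifier of \cite{BT} also monitors such a product. We use it to certify convergence from a starting point about which nothing is known.

Fix $0<\gamma<1$. A state $x$ is \emph{heavy} for $\pi$ if $\pi(x)\ge\gamma/N$, and \emph{light} otherwise. The light states have total probability at most $\gamma$. A \emph{run} from $x$ consists of
\[
t=\Big\lceil\frac{3}{2\delta}\ln\frac N\gamma\Big\rceil
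\]
steps of the chain. It is \emph{accepted} if its endpoint $y$ satisfies $\pi(y)/\pi(x)\le N/\gamma$.

\begin{lemma}\label{lem:test}
Let $P$ have gap at least $\delta$. A run from a heavy state is always accepted. For every starting state, the endpoint $y$ can be coupled with $Y\sim\pi$ so that
\[
\Pr[\text{the run is accepted and }y\ne Y]\le\gamma .
\]
\end{lemma}
\noindent{\bf Proof:} The first claim holds because $\pi(y)\le1$. By (\ref{eq:mix}), every accepted endpoint satisfies
\[
|P^t(x,y)-\pi(y)|\le(N/\gamma)^{1/2}(\gamma/N)^{3/2}=\gamma/N .
\]
Take a maximal coupling and sum over these endpoints.

\section{Exponential speed-up}
We first combine Lemmas~\ref{lem:slow}--\ref{lem:forest}.

\begin{theorem}\label{thm:exp}
For all large $n$ there is a family of sequences $P_0,\ldots,P_r$, with $r\le n/8$, of ergodic Metropolis chains of degree at most $5$ on at most $2^n$ states. Adjacent fidelities are at least $1/3$, and every chain has $|\lambda_2|\le27/28$. The distribution $\pi_r$ is the Boltzmann-Gibbs distribution of a $0/1$-valued energy that may be queried, and its ground states have probability $1-2^{-\Omega(n)}$. The following statements hold.
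\begin{enumerate}
\item Started in a fixed product state, the algorithm of \cite{WA} prepares $|\pi_r\>$ to any constant accuracy with $O(n\log^2n)$ row queries and $O(n^2\log^2n)$ gates.
\item A classical algorithm that finds a ground state with probability at least $1/10$ on every sequence of the family needs $\Omega(2^{n/16})$ queries. So does one that samples from $\pi_r$ within variation distance $4/5$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:} Take the good instances of Section~III\,A with $q=2$ and $k=\lfloor n/16\rfloor$. The energy is $0$ on $S_r$ and $1$ elsewhere. By (\ref{eq:fid}), the fidelities are $1/2+O(M^{-1/2})$.

By Lemma~\ref{lem:spec}, Lemma~\ref{lem:slow} applies with $p=1/3$, $\delta=1/28$ and $\kappa=O(M^{-1/2})$. Starting from $|S_0\>$ instead of $|\pi_0\>$ adds an error $O(M^{-1/2})$. Since $G=O(n\log n)$, the first statement follows.

Almost all instances are good. By Lemma~\ref{lem:forest}, a successful classical algorithm therefore has $T2^{-k}+T^2/M=\Omega(1)$, which gives the second statement.

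\medskip
We now turn to chains that satisfy the hypotheses of Theorem~\ref{thm:WA} as stated. A classical algorithm can discover that it is in the trap by reaching the drain. We show that each such discovery costs $\Omega(n/\delta)$ queries and that $\Omega(r/p)$ of them are needed. A \emph{round} is a set of queries made simultaneously.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $n$ be large, $r\ge2$ even, $p\le1/3$, $\delta\le c$, and $\max\{p^{-r},1/\delta\}\le2^{cn}$. Consider a classical algorithm that makes $1\le T\le c\,p^{-r/12}$ row queries, and assume that

(a) $T\le c\,rn/(p\delta)$, or

(b) the queries are made in at most $cn/\delta$ rounds.

\noindent
Then, on some $(r,p,\delta)$-sequence of Metropolis chains of degree at most $7$ on at most $2^n$ states, its output has variation distance at least $4/5$ from $\pi_r$. The state $|\pi_0\>$ is within $2^{-\Omega(n)}$ of a fixed product state. In case (b), all stationary probabilities are at least $2^{-O(n/\delta)}$.
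\end{theorem}
\noindent{\bf Proof:} Use the construction of Section~III\,B. Let $q$ be the largest power of two not exceeding $2/(3p)$, so that $q\ge\max\{2,1/(3p)\}\ge p^{-1/3}$. Let $\theta=C\sqrt\delta$, where the absolute constant $C$ makes the gap in Lemma~\ref{lem:gap} at least $\delta$. Let $L$ be $n$ plus the permitted number of rounds, which is $T$ in case (a). For small $c$ these parameters are admissible, and by (\ref{eq:fid}) good instances are $(r,p,\delta)$-sequences. Put
\[
\ell=\lfloor H/(2\theta)\rfloor=\Omega(n/\delta).
\]
We bound the probability of touching $S_r$ on a random instance.

\emph{The forest.} Build the forest as in Lemma~\ref{lem:forest}, with additional children $g_i^{\pm1}(x)$. A queried vertex of $V_H$ that is not yet a node becomes a root. The other vertices of the drain are not nodes. In each round we declare the roots before we answer any query.

To reveal a value of $g_i^{\pm1}$, we reveal one value each of $\sigma_i^{\pm1}$ and $\sigma_i'^{\pm1}$. Its law is thus within $O(T/M)$ of its unconditional law, which is the same for $g_i$ and $g_i^{-1}$. We add two exceptions: a guessed label belongs to the path, or a new child is a public vertex that was already touched. The exceptions still have total probability $O(T^2/M)$. Without them, the path is discovered from below at a rate of at most one vertex per round, so it never leads to $z$.

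The resulting game is that of Lemma~\ref{lem:forest} with one addition. Each node has a \emph{height}, the index of its layer, and the algorithm learns whether this height is $H$. Live nodes have height $0$. Only the edges of $g_i$ change the height, and by at most one. At a height $0<h<H$ such an edge goes up with probability $1/4$ and down with probability $N_{h-1}/(4N_h)$. The height of a dead child is generated from that of its parent by fresh randomness, independent of the coins.

For $0<h<H$, the increment has mean at most $\theta/2$ and second moment at most $1/2$. Use $e^s\le1+s+s^2$ for $|s|\le1$, and $e^\theta\le3$ for steps from height $0$. Along any fixed sequence of dead nodes we get
\[
\E e^{\theta h_{j+1}}\le(1+\theta^2)\,\E e^{\theta h_j}+2 .
\]
If $h_0=0$ and $j\le\ell$, Markov's inequality gives
\begin{equation}\label{eq:height}
\Pr[h_j=H]\le(1+2\ell)e^{\theta^2\ell-\theta H}\le\frac{1+2\ell}{\sqrt M}.
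\end{equation}

\emph{The modified game.} A node is \emph{old} once it has a descendant $\ell$ generations below it. An \emph{entry} is a dead node with a live parent. When a node with a live parent becomes old, we \emph{inspect} the parent's coins that its stage demands. We do so one at a time and stop at the first failure. A parent becomes old before its child does. Hence the free and inspected coins determine which old nodes are live.

We change the answers in two ways. As before, we answer as if there were no hits. In addition, a new node in the subtree of an entry is reported to have height $H$ only if that entry is old. The answers now depend only on the free coins, the inspected coins and the height randomness. Consequently, the secret coins succeed independently with probability $1/q$ in the order in which they are first inspected. Given the whole course of the game, the uninspected secret coins remain independent and uniform.

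The two games agree until there is a hit, or a node reaches height $H$ while its entry is not yet old. Consider the second event, conditioned on all the coins. Until an entry is old, the height randomness in its subtree has no influence on the game, and every node of that subtree is at most $\ell$ steps from height $0$. By (\ref{eq:height}), this event has total probability $O(T\ell/\sqrt M)$.

\emph{Counting inspections.} Each inspected failure belongs to an old entry, and each old entry accounts for at most one. The subtrees of distinct entries are disjoint, and that of an old entry has more than $\ell$ nodes. So there are at most $T'/\ell$ inspected failures, where $T'=7(T+1)$. The expected number of inspected secret successes is therefore at most $(T'/\ell+1)/(q-1)$. By Markov's inequality, there are at least $k/2$ of them with probability at most
\begin{equation}\label{eq:succ}
\frac{4(T'/\ell+1)}{qk}.
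\end{equation}
Suppose that there are fewer. Each kind of hit at a given node requires $k$ specified secret coins to succeed. Either one of these has been seen to fail, or more than $k/2$ of them are uninspected. A hit then occurs with probability at most $2T'q^{-k/2}$.

We have $1\le T\le cq^{k/2}$. Hence $2T'q^{-k/2}=O(c)$ and $qk\ge2\log_2(1/c)$. In case (a), $T'/(\ell qk)=O(c)$, so (\ref{eq:succ}) tends to zero with $c$. In case (b), each round deepens the forest by at most one level. For small $c$ no node becomes old, so nothing is inspected. The terms $T^2/M$ and $T\ell/\sqrt M$ are $2^{-\Omega(n)}$.

For small $c$, the output therefore lies in $S_r$ with probability at most $1/10$ on some good instance. On that instance $\pi_r(S_r)\ge1-1/M$, which proves the theorem.

\begin{cor}
There are families of bounded-degree sequences on $n$-bit states, with constant gaps, constant fidelities and mixing times $O(n)$, for which sampling from $\pi_r$ to constant accuracy has the following costs.
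\begin{enumerate}
\item With $r=\Theta(\log n)$, the algorithm of \cite{WA} makes $O(\log n\,(\log\log n)^2)$ queries. Every classical algorithm makes $\Omega(n)$.
\item With $r=\Theta(\log^2n)$, it has depth polylogarithmic in $n$, counting a query as one layer. Every classical algorithm with polynomially many queries needs $\Omega(n)$ rounds.
\end{enumerate}
\end{cor}
\noindent{\bf Proof:} Apply Theorem~\ref{thm:lower}(b) with $p=1/3$ and $\delta=c$. In the first case choose $r$ so that $c\,3^{r/12}\ge n$. In the second case $3^{r/12}$ is superpolynomial. The quantum bounds follow from Theorem~\ref{thm:WA}, and the mixing times follow from (\ref{eq:mix}).

\medskip
On these instances a classical algorithm can do no better, up to a constant factor, than to ignore the sequence and run the last chain until it mixes.

\section{Classical simulation}
We now show that Theorem~\ref{thm:lower} describes the true classical cost. The first algorithm detects the trap and backtracks. The second imitates a sequence of postselected projections, using a round trip like Neal's tempered transitions \cite{Neal}. Neither depends on $\pi_{\min}$.

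\begin{theorem}\label{thm:upper}
For every $(r,p,\delta)$-sequence, one can sample from $\pi_r$ within variation distance $\epsilon\le1/2$ with the following numbers of ratio queries.

(a) Given one sample from $\pi_0$,
\[
O\Big(\frac{r+\log(1/\epsilon)}{p\delta}\,\Big(n+\log\frac r{p\epsilon}\Big)\Big).
\]

(b) If $\pi_0$ can be sampled and evaluated,
\[
p^{-O(r)}\,\delta^{-1}\epsilon^{-1}\log^2(2/\epsilon).
\]
\end{theorem}
\noindent{\bf Proof:} (a) Let $J=\lceil(4r+16\ln(2/\epsilon))/p\rceil$ and $\gamma=\epsilon/(8J)$, so that $\gamma\le p/16$. We compute \emph{anchors} $x_0,\ldots,x_r$, where $x_0$ is the given sample. A \emph{trial} at stage $i$ consists of a run of $P_i$ from $x_i$ to some $y$, followed by a run of $P_{i+1}$ from $y$. If the second run is accepted, its endpoint becomes $x_{i+1}$. Otherwise we repeat the trial. We give up after $J$ trials in total. The output is the endpoint of a run of $P_r$ from $x_r$.

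By Lemma~\ref{lem:test}, a trial produces a light anchor with probability at most $2\gamma$. The anchor $x_0$ is light with probability at most $\gamma$.

Suppose that $x_i$ is heavy for $\pi_i$, and let $A$ be the set of states that are heavy for $\pi_{i+1}$. Applying the Cauchy-Schwarz inequality on $A$ and on its complement gives
\[
\sqrt p\le\<\pi_i|\pi_{i+1}\>\le\sqrt{\pi_i(A)}+\sqrt\gamma .
\]
Thus $\pi_i(A)\ge9p/16$. The law of $y$ is within $\gamma$ of $\pi_i$, so $y\in A$ with probability at least $p/2$. In that case the trial succeeds.

By the Chernoff bound, $J$ such trials yield fewer than $r$ successes with probability at most $\epsilon/2$. The final run adds an error $\gamma$. The total error is at most $\epsilon/2+(2J+2)\gamma\le\epsilon$, and at most $2J+1$ runs are made.

(b) Choose $t=O(\delta^{-1}\log(rp^{-r}/\epsilon))$ with $re^{-\delta t}\le\epsilon p^{r/2}/8$, and put
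\[
|\psi\>=D_r^t\cdots D_1^t|\pi_0\>.
\]
This vector is within $re^{-\delta t}$ of $\Lambda|\pi_r\>$, where $\Lambda=\prod_i\<\pi_i|\pi_{i+1}\>\ge p^{r/2}$. Hence $\mu=\<\psi|\psi\>\ge p^r/2$, and the distribution $\psi(x)^2/\mu$ is within $\epsilon/4$ of $\pi_r$.

Draw $x_0\sim\pi_0$ and make $t$ steps of each of $P_1,\ldots,P_r,P_r,\ldots,P_1$. Let $y$ be the middle state and $x'$ the last one. Put
\[
W=\sqrt{\frac{\pi_0(x')}{\pi_0(x_0)}}\ \prod_{u\to v}\sqrt{\frac{P(v,u)}{P(u,v)}},
\]
where the product runs over the steps and $P$ is the chain used in each step. The probability of a trajectory times $W$ equals $\sqrt{\pi_0(x_0)\pi_0(x')}\prod D(u,v)$. Its probability times $W^2$ equals the probability of the reversed trajectory. Therefore
\[
\E[W\mathbf 1_{y=x}]=\psi(x)^2,\qquad\E W^2=1 .
\]
Output $y$ with probability $\min\{1,W/K\}$, where $K=8/(\epsilon p^r)$. The truncation removes mass at most $\E W^2/K\le\epsilon\mu/4$. So an output is within $\epsilon/2$ of $\pi_r$, and it is produced with probability $\Omega(\epsilon p^{2r})$. It suffices to make $O(p^{-2r}\epsilon^{-1}\log(2/\epsilon))$ attempts.

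\medskip
Theorems~\ref{thm:lower}(a) and \ref{thm:upper}(a) together give the following.

\begin{cor}
Let the parameters be as in Theorem~\ref{thm:lower}, with $p^{-r/12}\ge rn/(p\delta)$. Sampling from the last chain of an $(r,p,\delta)$-sequence within variation distance $1/4$ has classical query complexity $\Theta(rn/(p\delta))$.
\end{cor}

Suppose that one step costs $\Gamma\ge n$ elementary operations in both models. The classical work is then $\tilde O(\Gamma nr/(p\delta))$. Up to logarithms, this is at most the square of the quantum bound $\Gamma r/\sqrt{p\delta}$.

A quantum sample might still be more useful than a classical one. The motivation in \cite{AT} was that estimating inner products of quantum samples suffices to solve problems in statistical zero knowledge. The next theorem covers this use as well. The estimator for each stage is the geometric bridge of Meng and Wong \cite{MW}. The new ingredient is that it can be evaluated from transition probabilities alone.

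\begin{theorem}\label{thm:prob}
Consider an $(r,p,\delta)$-sequence whose $\pi_0$ can be sampled and evaluated. Given $x\in\Omega$ and $0<\epsilon,\tau<1$, a classical algorithm with ratio queries finds, with probability at least $2/3$, a number within $\epsilon\pi_r(x)+\tau$ of $\pi_r(x)$. Its numbers of queries and arithmetic operations are polynomial in $n$, $r$, $1/p$, $1/\delta$, $1/\epsilon$ and $\log(1/\tau)$.
\end{theorem}
\noindent{\bf Proof:} Compute heavy anchors $x_0,\ldots,x_r$ as in Theorem~\ref{thm:upper}(a), with a smaller $\gamma$ that is fixed below. Runs from $x_i$ then provide independent samples from $\pi_i$, up to an error $\gamma$ each. Put $u_i(x)=\pi_i(x)/\pi_i(x_i)$.

To estimate $u_i(x)$, make $m$ runs of $P_i$ from $x_i$ and $m$ runs from $x$. If a run from $x$ is rejected, return $0$; this happens only if $x$ is light. Otherwise take the mean logarithm of the ratios of the first group, subtract that of the second group, and exponentiate. The exponent is
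\[
\ln u_i(x)+\frac1m\sum_{j=1}^m\big(\ln\pi_i(y_j)-\ln\pi_i(y_j')\big),
\]
where $y_j$ and $y_j'$ are the endpoints in the two groups.

By Lemma~\ref{lem:test}, except with probability $2m\gamma$, either a run is rejected or the endpoints equal independent samples $Y$ from $\pi_i$. Since $\Pr[-\ln\pi_i(Y)\ge\ln N+s]\le e^{-s}$, the second moment of $\ln\pi_i(Y)$ is at most $(n+2)^2$. By Chebyshev's inequality, the probability of returning a nonzero value that is wrong by more than a factor $e^{\xi}$ is at most
\[
2m\gamma+\frac{2(n+2)^2}{m\xi^2}.
\]

Next let $\rho_i=\pi_{i+1}(x_{i+1})/\pi_i(x_i)$ and $F_i=\<\pi_i|\pi_{i+1}\>$. Then
\[
\E_{\pi_i}\sqrt{\frac{u_{i+1}}{u_i}}=\frac{F_i}{\sqrt{\rho_i}},\qquad
\E_{\pi_{i+1}}\sqrt{\frac{u_i}{u_{i+1}}}=F_i\sqrt{\rho_i}.
\]
For both variables the second moment is $F_i^{-2}\le1/p$ times the squared mean. A sample is light for the distribution in the denominator with probability at most $\gamma$. Setting all terms with a light numerator to zero lowers $F_i$ by at most $\sqrt\gamma$. Up to a factor $e^{\xi}$, our empirical means lie between those with and without these terms.

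If $\gamma\le p\xi^2$, then $O(r/(p\xi^2))$ samples per stage therefore determine all the $\rho_i$ within factors $e^{O(\xi)}$, with probability at least $9/10$. We output the estimate of
\[
\pi_r(x)=\pi_0(x_0)\,\rho_0\cdots\rho_{r-1}\,u_r(x).
\]
Choose $\xi$ to be a small multiple of $\epsilon/r$. Then choose $m$ polynomially large, so that the Chebyshev terms of all estimates of the $u_i$ have a small sum. Finally choose $\gamma\le\min\{\tau,p\xi^2\}$ much smaller than the inverse of the number of runs. Only the length of a run depends on $\gamma$, and it does so logarithmically.

\begin{cor}
Let $\pi$ and $\pi'$ be the final distributions of two sequences as in Theorem~\ref{thm:prob}. Then $\<\pi|\pi'\>$ and the variation distance between $\pi$ and $\pi'$ can be estimated classically to additive error $\epsilon$ at polynomial cost.
\end{cor}
\noindent{\bf Proof:} The two quantities are $\E_\pi\sqrt{\pi'/\pi}$ and $\E_\pi\max\{0,1-\pi'/\pi\}$. Both variables have second moment at most $1$, so $O(1/\epsilon^2)$ samples suffice. With high probability all of them are heavy, for $\gamma$ a small multiple of $\epsilon^2$. Evaluate $\pi$ and $\pi'$ at these samples by Theorem~\ref{thm:prob}, taking $\tau$ to be a small multiple of $\epsilon^2\gamma/N$ and using medians to reduce the failure probability.

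\medskip
{\it Conclusions and Discussions}.--- Amplitude amplification along a sequence of reversible Markov chains can be exponentially faster than every classical algorithm with access to the same transition matrices. A single slow mode per chain allows a separation between polynomial and exponential time. Without a slow mode, the classical cost is $\Theta(rn/(p\delta))$ in the range stated above. The speed-up can then be exponential in queries and in depth, but only quadratic in total work. It remains open whether a trap of this kind occurs in an explicit problem, without an oracle.

\end{document}
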